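# A Short Convergence Proof for Shiau's LP-Based Method for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Shiau's convergence theorem for a cut-and-line-search method, which applies to convex quadratic programs with optimal value zero when the points chosen in the cuts are bounded. The proof consists of one interpolation identity and a passage to the limit. It needs no formula for the step length, no bound on the iterates, and no curvature constant. It covers every run of the method on a quadratic function that is nonnegative on a convex set, provided that the function values at the chosen points are bounded.

**Key Words.** Complementarity problems, quadratic programming, Frank–Wolfe method, convergence proofs.

## 1. Introduction

For a real $n\times n$ matrix $M$ and a vector $q\in R^n$, the linear complementarity problem (LCP) asks for an $x$ with

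$$x\ge 0,\qquad Mx+q\ge 0,\qquad x^T(Mx+q)=0. \tag{1}$$

Shiau (Ref. 1) solves (1), for positive semidefinite $M$, by driving $f(x)=x^T(Mx+q)$ to zero on the feasible set. Each iteration selects a feasible point $y^k$ satisfying one extra linear inequality, the cut, and then minimizes $f$ between the current point $x^k$ and $y^k$. The main result, Theorem 2.1 of Ref. 1, concerns any convex quadratic $f$ with minimum zero on a polyhedron. It states that $f(x^k)$ decreases to zero if $\{y^k\}$ is bounded. Shiau traces the proof to his thesis (Ref. 2) and to Frank and Wolfe (Ref. 3).

The shortest earlier arguments known to us come from the theory of the Frank–Wolfe method. The standard one (Refs. 4–5; see also Theorem 4.4 of Ref. 6) adapts to this setting as follows. One confines all the points to a set of diameter $D$, takes a Lipschitz constant $\Lambda$ for $\nabla f$, and obtains from Taylor's formula

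$$f(x^{k+1})\le(1-t)f(x^k)+\tfrac12\Lambda D^2t^2,\qquad 0\le t\le 1. \tag{2}$$

An induction with $t=2/(k+2)$ finishes the proof. Another argument, in the manner of Zangwill (Ref. 7), also begins by bounding the iterates, and then examines the line search at an accumulation point of $(x^k,y^k)$.

In this note, the work of bounding the iterates and the Taylor remainder is removed. We describe $f$ on the search segment by its two end values and its initial slope, which are exactly the quantities that the line search, the hypothesis, and the cut control. This gives (2) at once, with $f(y^k)$ in place of $\tfrac12\Lambda D^2$.

The idea has precedents when $f$ is a squared distance. Jones (Ref. 8) and Barron (Ref. 9) analyze greedy approximation by expanding the squared norm of a convex combination in terms of its endpoints; see also Dantzig's analysis of von Neumann's algorithm (Ref. 10). Closest is Kalantari's triangle algorithm (Ref. 11). For a squared distance, its pivot condition is Shiau's cut, and its geometrically derived one-step estimate is our inequality (5) minimized over $t$ (see Lemma 2.2 and Theorem 2.4 of Ref. 12). These results do not cover Shiau's theorem, in which $f$ may be linear, or negative outside the feasible set. Our contribution is the observation that an elementary identity gives the estimate for every quadratic. None of the cited results is used in our proofs.

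As to notation, superscripts index vectors, $T$ denotes transposition, and $\|\cdot\|$ is the Euclidean norm. The distance from $x$ to a set $A$ is $d(x,A)$. A quadratic is a real polynomial of degree at most two.

## 2. Scheme and Convergence Theorem

Throughout, $S\subseteq R^n$ is a nonempty convex set and $f$ is a quadratic with $f\ge0$ on $S$. The setting of Ref. 1 is the special case in which $S$ is a polyhedron, $f$ is convex, and $f(\bar x)=0$ for some $\bar x\in S$.

### 2.1 Iterative Scheme

Start from any $x^0\in S$.

**Step 1.** If $f(x^k)=0$, stop. If not, choose $y^k$ such that

$$y^k\in S,\qquad f(x^k)+\nabla f(x^k)^T(y^k-x^k)\le 0. \tag{3}$$

**Step 2.** Let $x^{k+1}$ minimize $f$ on the segment joining $x^k$ and $y^k$.

**Step 3.** Increase $k$ by one and repeat.

Every $x^k$ lies in $S$, because $S$ is convex. In the setting of Ref. 1, Step 1 can always be carried out, since convexity of $f$ shows that $\bar x$ satisfies (3). Outside that setting, the existence of the $y^k$ is part of our hypotheses.

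A run that stops has reached $f=0$, so only infinite runs need discussion. If Step 1 uses a positive stopping tolerance, the theorem below gives finite termination under the same boundedness hypothesis.

Display (3) in our copy of Ref. 1 has the inequality reversed. This is a misprint, as it would allow $y^k=x^k$ forever. The sign above is the one used in the proof in Ref. 1 and in its display (11).

**Theorem 2.1. Convergence Theorem.** Let $f$ be a quadratic that is nonnegative on the convex set $S$, and let $\{x^k,y^k\}$ be an infinite run of the scheme. If $\{y^k\}$ is bounded, or merely $\{f(y^k)\}$ is bounded, then $f(x^k)$ decreases monotonically to zero.

**Proof.** Every quadratic $g$ of one variable satisfies

$$g(t)=(1-t^2)\,g(0)+(t-t^2)\,g'(0)+t^2g(1), \tag{4}$$

since $1$, $t$, and $t^2$ do. For $g(t)=f(x^k+t(y^k-x^k))$, the cut (3) says that $g'(0)\le-g(0)$. Hence

$$f(x^{k+1})\le g(t)\le(1-t)f(x^k)+t^2f(y^k),\qquad 0\le t\le1. \tag{5}$$

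Taking $t=0$ shows that $f(x^k)$ decreases to a limit $L\ge0$. Let $B=\sup_k f(y^k)<\infty$. Letting $k\to\infty$ in (5) gives $L\le(1-t)L+t^2B$, that is, $L\le tB$ for every $t\in(0,1]$. Thus $L=0$. □

The application to the LCP is derived in Ref. 1 from an error bound for monotone problems. Compactness is enough.

**Corollary 2.1.** Let $f(x)=x^T(Mx+q)$ and $S=\{x\mid x\ge0,\ Mx+q\ge0\}$. For any infinite run with $\{y^k\}$ bounded, the solution set $\bar S$ of (1) is nonempty and $d(x^k,\bar S)\to0$.

**Proof.** A ball containing $x^0$ and all the $y^k$ contains all the $x^k$. So every subsequence of $\{x^k\}$ has an accumulation point. Such a point lies in the closed set $S$ and, by Theorem 2.1, is a zero of $f$. It therefore lies in $\bar S$, and no subsequence can stay a fixed positive distance from $\bar S$. □

**Remark 2.1.** For the LCP, (5) can also be seen by multiplying out. Write $x,y$ for $x^k,y^k$, and put $w=Mx+q$ and $v=My+q$. The cut reads $x^Tv+y^Tw\le x^Tw$, while

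$$g(t)=(1-t)^2x^Tw+t(1-t)(x^Tv+y^Tw)+t^2y^Tv.$$

Similar expansions of the complementarity gap are routine in interior-point methods (Ref. 13).

**Remark 2.2.** Two variants mentioned in Ref. 1 are covered by the same proof. First, Step 2 may minimize over any larger subset of $S$ that contains the segment, since (5) still holds. Second, the term $f(x^k)$ in (3) may be replaced by $\theta_kf(x^k)$, provided that $0<\theta\le\theta_k\le1$ for a fixed $\theta$. Then (5) holds with $1-\theta t$ in place of $1-t$, and the limit gives $\theta L\le tB$.

## 3. Rate of Convergence and Unbounded $y^k$

This section is not needed for Theorem 2.1. It shows that (5) also yields a rate, and determines how fast $f(y^k)$ may grow if convergence is to be guaranteed. The use of reciprocals is a standard device (e.g. Refs. 8–10). The example in part (b) repeats the worst-case step of the triangle algorithm (Refs. 11–12).

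**Theorem 3.1.**

(a) Let $f$ be a quadratic that is nonnegative on the convex set $S$. Every infinite run satisfies

$$\frac1{f(x^N)}\ge\frac1{f(x^0)}+\frac14\sum_{k=0}^{N-1}\frac1{f(y^k)},\qquad N\ge1. \tag{6}$$

In particular, $f(x^N)\to0$ if $\sum_k1/f(y^k)=\infty$, and $f(x^N)\le4B/N$ if $f(y^k)\le B$ for all $k$.

(b) Let $b_k>0$ and $\sum_k1/b_k<\infty$. For $S=R^2$ and $f(x)=\|x\|^2$, there is an infinite run with $f(y^k)=b_k$ for all $k$ and $\inf_kf(x^k)>0$.

**Proof.** In both parts, write $a_k=f(x^k)$.

(a) Put $b_k=f(y^k)$. The run does not stop, so Step 2 gives $0<a_{k+1}\le\min\{a_k,b_k\}$. We may therefore take $t=a_{k+1}/(2b_k)$ in (5), and obtain

$$a_k-a_{k+1}\ge t\left(a_k-\tfrac12a_{k+1}\right)\ge\frac{a_ka_{k+1}}{4b_k}.$$

Dividing by $a_ka_{k+1}$ and summing proves (6).

(b) Let $\sigma=\sum_k1/b_k$, and choose $x^0$ with $a_0=1/\sigma$. Then $a_0\le b_k$ for all $k$. Given $x^k$ with $0<a_k\le a_0$, set

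$$y^k=\tfrac12x^k+u^k,\qquad (u^k)^Tx^k=0,\qquad \|u^k\|^2=b_k-\tfrac14a_k.$$

Then $f(y^k)=b_k$ and the cut holds with equality, so (4) gives $g(t)=(1-t)a_k+t^2b_k$. The minimizer is $t=a_k/(2b_k)\le\frac12$, and

$$a_{k+1}=a_k-\frac{a_k^2}{4b_k}\in(0,a_k).$$

Thus the construction continues indefinitely. The total decrease is at most $a_0^2\sigma/4=a_0/4$, so $a_k\ge3a_0/4$ for all $k$. □

## 4. Comparison and Summary

The proof in Ref. 1 computes the step length by cases, derives a sufficient decrease inequality, and sums it. It then bounds the iterates and the second-order coefficients, bounds the step length from below, and argues by contradiction. The standard Frank–Wolfe proof avoids the step length, but keeps the bound on the iterates and the curvature estimate, and ends with an induction.

The proof of Theorem 2.1 has none of these steps. The induction is avoided by holding $t$ fixed as $k\to\infty$, an elementary device that would serve for (2) as well and for which we claim no novelty. The bound on the iterates and the curvature estimate are avoided by using (4) in place of Taylor's formula. The resulting argument involves no norm, no Hessian, and no convexity of $f$, and it proves Shiau's theorem in full.
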